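# On Adversarial Classification Problems with Discontinuous Costs: Continuous Solutions and Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier and Sylvestre proved that the game between a binary classifier and an adversary who pays a transport cost has a continuous optimal classifier when the cost is continuous. We reach the same conclusion for costs that combine a continuous part with a finite or infinite jump at a given attack radius. The result holds for positive continuous class densities on spaces with Ricci curvature bounded below, with an explicit dimension-free modulus of continuity. For the logistic loss and ball constraints, it yields a sharp Lipschitz bound, which on a closed manifold is equivalent to the lower Ricci bound. Examples show that continuous solutions may fail to exist if the assumption on the curvature, the densities or the loss is dropped.

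**MS Classification:** 49K35, 49Q22, 53C23, 91A05.

## 1 Introduction

A classifier that performs well on clean data can often be defeated by small, deliberately chosen perturbations of its input. Adversarial training [12] responds by minimizing a worst-case risk. Learning then becomes a zero-sum game, in which an adversary moves the data and pays a transport cost. The classifiers used in practice are continuous, so one would like to know whether the game can be solved in this class, and how steep a solution has to be.

Carlier and Sylvestre [3, Theorem 4.3] showed that a continuous optimal classifier exists on every compact metric space, provided the cost is continuous. C. A. and N. García Trillos [7] later developed a multiclass duality theory, which gives Lipschitz solutions for the cross-entropy when the cost is a multiple of the distance. In both works, the classifier inherits its regularity from the cost through $c$-transforms. This mechanism is lost when attacks are confined to a ball, a case set aside in [3] as one where continuity cannot be expected. For ball constraints, Borel solutions are constructed in [6, 8], and the decision boundaries for the $0$–$1$ loss in $\mathbb R^n$ are studied in [1, 14].

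Our first aim is to obtain continuous solutions for discontinuous costs (Theorem 4.3). The admissible costs include all continuous ones, ball constraints, fixed fees for leaving a ball, and powers of the distance combined with such a constraint or fee. In exchange, we require positive continuous densities, a lower Ricci bound and uniqueness of the pointwise Bayes prediction. None of these can be dropped. Our second aim is to identify the exact role of curvature. Consider the logistic loss, attack radii $r_{\pm1}$ and $L_{\pm1}$-Lipschitz log-densities. If $\mathrm{Ric}\ge K$, some optimal classifier satisfies

$$\operatorname{Lip}(h)\le \big(L_1+L_{-1}-K(r_1+r_{-1})\big)_+ . \tag{1.1}$$

Conversely, on a closed manifold, the validity of (1.1) for all data and radii implies $\mathrm{Ric}\ge K$ (Theorem 5.1). This parallels the characterization of Ricci bounds through the heat flow by von Renesse and Sturm [15].

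That minimizers can inherit a modulus of continuity from the data is known for total variation denoising [4] and for Jordan–Kinderlehrer–Otto steps of the entropy [2]. Related comparison principles are proved in [11]. For a pure ball constraint on a flat torus, one can compare the level sets of a minimizer with their translates. Here there are no translations, and the continuous part of the cost couples different levels. We use instead a doubling of variables in the spirit of Ishii and Lions [9], performed on random pairs of points and penalized by their entropies. Curvature enters through a variant of McCann's displacement convexity [13], which we derive from the needle decomposition of Klartag [10] and Cavalletti and Mondino [5].

Section 2 lists the assumptions, and Section 3 constructs a measurable equilibrium. Section 4 contains the main estimate and the existence theorem. Section 5 gives the converse to (1.1) and the counterexamples. Section 6 discusses what remains open.

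## 2 Setting and Assumptions

Let $(X,d)$ be a compact metric space, and let $\mu_1,\mu_{-1}\in\mathscr P(X)$ be the distributions of the two classes. As in [3], the costs $c_i:X\times X\to[0,+\infty]$ are lsc and vanish on the diagonal. The losses $l_i:\mathbb R\to\mathbb R_+$ are always convex, with $l_1$ nonincreasing, $l_{-1}$ nondecreasing, and $l_1(-\infty)=l_{-1}(+\infty)=+\infty$. For $h\in C(X)$, set
$$\varphi_i^h(x):=\max_{z\in X}\{l_i(h(z))-c_i(x,z)\}.$$
The classifier's problem is

$$v:=\inf_{h\in C(X)}T(h),\qquad T(h):=\sum_{i=\pm1}\int_X\varphi_i^h\,\mathrm d\mu_i. \tag{2.1}$$

Unequal class weights can be absorbed by multiplying $l_i$ and $c_i$ by the weight of class $i$.

We use the following duality result [3, Lemma 3.1 and Proposition 4.1]. There are plans $\gamma_i\in\mathscr P(X\times X)$, with first marginals $\mu_i$ and second marginals denoted by $\nu_i$, such that
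$$v=\int_X\Phi\,\mathrm d\bar\nu-\sum_i\int c_i\,\mathrm d\gamma_i,$$
where $\bar\nu:=\nu_1+\nu_{-1}$, $\alpha_i:=\mathrm d\nu_i/\mathrm d\bar\nu$ and $\Phi(z):=\inf_{t\in\mathbb R}\sum_i\alpha_i(z)l_i(t)$. Hence, for every $h\in C(X)$,

$$T(h)-v=\sum_i\int\big[\varphi_i^h(x)+c_i(x,z)-l_i(h(z))\big]\mathrm d\gamma_i+\int\Big[\sum_i\alpha_i\,l_i\circ h-\Phi\Big]\mathrm d\bar\nu, \tag{2.2}$$

and all the brackets are nonnegative. In particular, a solution of (2.1) forms a Nash equilibrium with $(\gamma_1,\gamma_{-1})$.

A *modulus* is a continuous, concave, nondecreasing function on $\mathbb R_+$ that vanishes at $0$. Moduli are subadditive. The next three assumptions are in force in Sections 3 and 4.

**Assumption 2.1 (costs).** For $i=\pm1$, there is $r_i\ge0$ such that
$$c_i=a_i\ \text{ on }\{d\le r_i\},\qquad c_i=a_i+b_i\ \text{ on }\{d>r_i\}.$$
Here $a_i\ge0$ is continuous on $X\times X$ and vanishes on the diagonal, and $b_i\geq 0$ is either finite and continuous or identically $+\infty$. Moreover, there are constants $\kappa_i,\Lambda\ge0$ such that

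$$\kappa_i-\Lambda\,(r_i-d(x,z))\le a_i(x,z)\le\kappa_i\quad\text{whenever }d(x,z)\le r_i. \tag{2.3}$$

Every continuous cost is admissible, with $r_i=0$ and $b_i=0$. The *ball constraint* corresponds to $a_i=0$ and $b_i=+\infty$. The cost $\mathbf 1_{\{d>r\}}$, used in the numerical experiments of [3], corresponds to $a_i=0$ and $b_i=1$. One may also take $a_i=d^s$ with any $s>0$, any radius and any admissible $b_i$.

We set $R:=r_1+r_{-1}$. We let $\omega_c$ be a common modulus of the functions $a_i$, and of $a_i+b_i$ when $b_i$ is finite, for the distance $d(x,x')+d(z,z')$.

**Assumption 2.2 (space and data).** There are $K\in\mathbb R$ and $m\in\mathscr P(X)$ with full support such that one of the following holds:

- **(a)** $(X,d,m)$ is a geodesic, essentially non-branching $\mathrm{CD}(K,N)$ space, with $1<N<\infty$.
- **(b)** $X$ is a convex body of $\mathbb R^n$, $d$ comes from an arbitrary norm, and $m=e^{-V}\mathrm dx$. The function $V$ is continuous and $K$-convex, that is, $V''\ge K$ along unit-speed segments.

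Moreover, $\mu_i=\rho_i\,m$ with $\rho_i$ positive and continuous.

The terminology in (a) is that of [5]. The main example is a closed connected Riemannian manifold with $\mathrm{Ric}\ge K$ and its normalized volume. Let $\omega_i$ be a modulus of $\log\rho_i$, and fix a modulus $\omega$ such that

$$\omega(\delta)\ge\omega_1(\delta)+\omega_{-1}(\delta)-KR\,\delta\qquad\text{for all }\delta\ge0. \tag{2.4}$$

**Assumption 2.3 (losses).** For each $p\in\mathbb R$, the function $e^pl_1+l_{-1}$ has a unique minimizer $\beta(p)$.

The map $\beta$ is then continuous and nondecreasing. The assumption holds when one of the losses is strictly convex, and also for $l_i(t)=(1-it)_+^2$. For the logistic loss $l_i(t)=\log(1+e^{-it})$, we have $\beta(p)=p$.

Let $p_-$ and $p_+$ be the minimum and maximum of $\log(\rho_1/\rho_{-1})$. Set $I:=[\beta(p_-),\beta(p_+)]$, and let $\omega_\beta$ be a modulus of $\beta$ on $[p_-,p_+]$.

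## 3 Relaxed Formulation

We first confine the classifiers to $I$. Below, "by symmetry" refers to exchanging the labels and replacing $h$ by $-h$.

**Lemma 3.1.** *Projecting the values of $h\in C(X)$ onto $I$ does not increase $T(h)$.*

*Proof.* Let $t=\beta(p_+)$ and $\tilde h=\min(h,t)$. Since $\min_z c_i(x,z)=0$,
$$\varphi_1^{\tilde h}=\max(\varphi_1^h,l_1(t)),\qquad \varphi_{-1}^{\tilde h}\le\min(\varphi_{-1}^h,l_{-1}(t)).$$
If $\varphi_1^h(x)\ge l_1(t)$, neither function increases at $x$. Otherwise $h(x)>t$. The convex function $\sum_i\rho_i(x)l_i$ has its minimizer in $(-\infty,t]$, so
$$\sum_i\rho_i(x)\varphi_i^{\tilde h}(x)\le\sum_i\rho_i(x)l_i(t)\le\sum_i\rho_i(x)l_i(h(x))\le\sum_i\rho_i(x)\varphi_i^h(x).$$
Integrating against $m$ gives $T(\tilde h)\le T(h)$. The lower truncation follows by symmetry. ∎

If $I$ is a point, a constant solves (2.1), so we assume that it is not. If $b_i=+\infty$, we replace it by the constant $\max_I l_i$. This changes neither $\omega_c$ nor the restriction of $T$ to $I$-valued functions. By Lemma 3.1, it does not change $v$ either. In the proofs of Sections 3 and 4, the costs are therefore finite, and $\gamma_i$ refers to these finite costs.

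The left derivative of $l_1$ at $t=\max I$ is negative. Indeed, if it vanished, the optimality of $t=\beta(p_+)$ would force the left derivative of $l_{-1}$ to vanish as well. Then $t$ would minimize both losses, and $\beta$ would be constant. Likewise, the right derivative of $l_{-1}$ at $\min I$ is positive.

Let $1/C_0$ be the smaller absolute value of these two derivatives. By convexity, the inverse of $l_i|_I$ is $C_0$-Lipschitz. We extend it to a $C_0$-Lipschitz function $k_i:\mathbb R\to\mathbb R$, with $k_1$ strictly decreasing and $k_{-1}$ strictly increasing.

**Proposition 3.2.** *There are a Borel function $h:X\to I$ and bounded Borel functions $\varphi_i$ such that:*

1. *$\sum_i\int\varphi_i\,\mathrm d\mu_i=v$;*
2. *$l_i(h(z))\le\varphi_i(x)+c_i(x,z)$ for all $x,z$, with equality $\gamma_i$-a.e.;*
3. *for every $p\in\mathbb R$, we have $\nu_1\ge e^p\nu_{-1}$ on $\{h>\beta(p)\}$ and $\nu_1\le e^p\nu_{-1}$ on $\{h<\beta(p)\}$.*

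*Proof.* Take an $I$-valued minimizing sequence $(h_n)$. After extraction, the brackets in (2.2) tend to zero almost everywhere. Set $h=\limsup h_n$ and $\varphi_i=\limsup\varphi_i^{h_n}$. For fixed $z$, passing to a subsequence along which $h_n(z)\to h(z)$ gives the inequality in item 2.

For $\bar\nu$-a.e. $z$, every cluster point of $h_n(z)$ lies in $I$ and minimizes $\sum_i\alpha_i(z)l_i$. There is at most one such point. This follows from Assumption 2.3 if both $\alpha_i(z)$ are positive, and from the strict monotonicity of the losses on $I$ otherwise.

Thus $h_n\to h$ $\bar\nu$-a.e., and $\varphi_i^{h_n}(x)\to l_i(h(z))-c_i(x,z)$ $\gamma_i$-a.e. This proves the equality in item 2. It also shows that $\varphi_i^{h_n}\to\varphi_i$ $\mu_i$-a.e., so item 1 follows by dominated convergence.

Finally, if $\alpha_1<e^p\alpha_{-1}$, the function
$$\alpha_1l_1+\alpha_{-1}l_{-1}=\alpha_{-1}(e^pl_1+l_{-1})-(e^p\alpha_{-1}-\alpha_1)\,l_1$$
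is strictly increasing on $[\beta(p),\infty)$. Hence $h\le\beta(p)$ $\bar\nu$-a.e. on $\{\alpha_1<e^p\alpha_{-1}\}$. This and symmetry give item 3. ∎

We fix these functions and define
$$A(x,z):=k_1(\varphi_1(x)+c_1(x,z)),\qquad f(x):=k_1(\varphi_1(x)+\kappa_1),$$
$$B(y,z):=k_{-1}(\varphi_{-1}(y)+c_{-1}(y,z)),\qquad g(y):=k_{-1}(\varphi_{-1}(y)+\kappa_{-1}).$$
Item 2 of Proposition 3.2 reads

$$A(x,z)\le h(z)\le B(y,z)\qquad\text{for all }x,y,z. \tag{3.1}$$

Equality holds $\gamma_1$-a.e. on the left and $\gamma_{-1}$-a.e. on the right. By (2.3), for every $\lambda\ge C_0\Lambda$,

$$\begin{aligned}
f(x)\le A(x,z)&\le f(x)+\lambda(r_1-d(x,z))&&\text{if }d(x,z)\le r_1,\\
g(y)\ge B(y,z)&\ge g(y)-\lambda(r_{-1}-d(y,z))&&\text{if }d(y,z)\le r_{-1}.
\end{aligned} \tag{3.2}$$

In particular, $f\le h\le g$. Since $X$ is geodesic, we also have

$$f(x)\le g(y)\qquad\text{if }d(x,y)\le R. \tag{3.3}$$

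Lastly, suppose that $d(x,z)\notin(r_i-\delta,r_i]$ and $d(x,x')+d(z,z')\le\delta$. Then

$$c_i(x',z')\le c_i(x,z)+\omega_c(\delta). \tag{3.4}$$

Indeed, if $d(x,z)\le r_i-\delta$, both costs are given by $a_i$. If $d(x,z)>r_i$, we use $c_i\le a_i+b_i$, which is an equality at $(x,z)$.

## 4 Attainment and Regularity Results

### 4.1 An Entropy Inequality

For a random point $x$ with law $\sigma$ and for $\mu\in\mathscr P(X)$, write
$$H(x|\mu):=\int\log\frac{\mathrm d\sigma}{\mathrm d\mu}\,\mathrm d\sigma\in[0,+\infty],$$
with the value $+\infty$ unless $\sigma\ll\mu$. We use the data processing inequality: applying the same Markov kernel to $\sigma$ and $\mu$ does not increase this quantity.

If $G$ is an event of probability $1-\varepsilon>0$, we write $H_G$ and $\mathbb E_G$ for entropy and expectation under the conditional probability. The inequality $(s+t)\log(s+t)\ge s\log s+t\log t$ and the nonnegativity of entropy give

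$$(1-\varepsilon)H_G(x|\mu)\le H(x|\mu)+\Upsilon(\varepsilon), \tag{4.1}$$

where $\Upsilon(\varepsilon):=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$.

We also need the needle decomposition [5, Section 3, in particular Theorem 3.8, and Theorem 4.2]. In case (a) of Assumption 2.2, let $u$ be 1-Lipschitz, and write $x\sim y$ if $|u(x)-u(y)|=d(x,y)$. There is a Borel set $\mathcal T$ with the following properties.

- It contains $m$-almost every point that is related to another point, and $\sim$ is an equivalence relation on $\mathcal T$.
- The classes $X_\theta$ have a measurable labelling, and $u$ maps each of them isometrically onto an interval.
- In the coordinates $(\theta,s=u)$, we have $m|_{\mathcal T}=e^{-W_\theta(s)}\,\mathrm ds\,\mathrm d\pi(\theta)$ for some measure $\pi$. For $\pi$-a.e. $\theta$, the function $W_\theta$ is finite and $K$-convex in the interior of its interval.

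**Lemma 4.1.** *Let $\sigma_1,\sigma_{-1}\in\mathscr P(X)$ have finite entropy relative to $m$, and supports at distance at least $R$. There are random points $x,x',y',y$ such that $(x,y)$ minimizes $\mathbb E\,d(x,y)$ among the couplings of $\sigma_1$ and $\sigma_{-1}$,*
$$d(x,y')=d(x',y)=R,\qquad d(x,x')=d(y,y')=d(x,y)-R\quad\text{a.s.},$$
*and*

$$H(x'|m)+H(y'|m)\le H(x|m)+H(y|m)-KR\;\mathbb E[d(x,y)-R]. \tag{4.2}$$

*Proof.* If $R=0$, take an optimal coupling and set $x'=y$, $y'=x$. Assume now that $R>0$.

Suppose that $x',y'$ lie at the stated distances on a geodesic from $x$ to $y$, along which a function $W$ is $K$-convex. Adding the two convexity inequalities gives

$$W(x')+W(y')\le W(x)+W(y)-KR\,(d(x,y)-R). \tag{4.3}$$

In case (a), take an optimal coupling $(x,y)$. By Kantorovich duality, there is a 1-Lipschitz $u$ with $u(y)-u(x)=d(x,y)\ge R$ a.s. Both laws are absolutely continuous, so $x$ and $y$ are a.s. interior points of the same class $X_\theta$. Let $y'$ and $x'$ be the points of this class with coordinates $u(x)+R$ and $u(y)-R$.

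Denote by $D_x,D_y,D_{x'},D_{y'}$ the densities of the four laws with respect to $m$. Since $\mathrm ds\,\mathrm d\pi$ is invariant under translations in $s$, the last two exist, and a.s.
$$D_{y'}(y')=D_x(x)\,e^{W_\theta(y')-W_\theta(x)},\qquad D_{x'}(x')=D_y(y)\,e^{W_\theta(x')-W_\theta(y)}.$$
Add the logarithms, apply (4.3), and take expectations. The negative parts of the log-densities are integrable, so this proves (4.2).

In case (b), suppose first that $V$ is constant and $K=0$. For a strictly convex norm, geodesics are segments, and $X$ is a non-branching $\mathrm{CD}(0,n)$ space by the last theorem of [16]. Case (a) therefore applies, with $x',y'\in[x,y]$.

For a general norm, apply this to the larger, strictly convex norms $\|\cdot\|+|\cdot|/j$, where $|\cdot|$ is Euclidean. Take a weak limit point of the laws of the quadruples as $j\to\infty$. Optimality and the positions of $x',y'$ on $[x,y]$ pass to the limit, because the distances converge uniformly. So does (4.2), by lower semicontinuity of entropy.

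Finally, a general weight $V$ adds $\mathbb EV$ and a fixed constant to each entropy. We conclude by (4.3) with $W=V$. ∎

### 4.2 Separation of Level Sets

The next proposition extends (3.3) to distances larger than $R$. Let $X_0$ be the set of $x$ such that $(x,f(x),g(x))$ belongs to the support of $(\mathrm{id},f,g)_\#m$. Then $m(X_0)=1$. Set
$$e(\delta):=C_0\big(3\Lambda\delta+\omega_c(\delta)\big).$$

**Proposition 4.2.** *Let $x_0,y_0\in X_0$, $\delta\ge0$ and $p<q$ satisfy*
$$d(x_0,y_0)\le R+\delta,\qquad f(x_0)>\beta(q)+e(\delta),\qquad g(y_0)<\beta(p)-e(\delta).$$
*Then $q-p\le\omega(\delta)$.*

*Proof.* Since $e$ and $\omega$ are continuous, we may increase $\delta$ slightly and assume that $\delta>0$ and $d(x_0,y_0)<R+\delta$. Put $\eta=C_0\omega_c(\delta)$. Choose $\lambda>C_0\Lambda$ such that
$$t:=\beta(q)+\eta+3\lambda\delta<f(x_0),\qquad s:=\beta(p)-\eta-3\lambda\delta>g(y_0).$$

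**Step 1: choice of a random pair.** Let $E=\{f>\beta(q)\}$ and $F=\{g<\beta(p)\}$. By (3.3), $d>R$ on $E\times F$. On this set, define the positive bounded function
$$\Xi(x,y):=d(x,y)-R+\frac{(t-f(x))_+}{\lambda}+\frac{(g(y)-s)_+}{\lambda}.$$
If $\Xi(x,y)<\delta$, each of its three nonnegative terms is less than $\delta$, so

$$d(x,y)<R+\delta,\qquad f(x)>\beta(q)+\eta+2\lambda\delta,\qquad g(y)<\beta(p)-\eta-2\lambda\delta. \tag{4.4}$$

For $\tau>0$, let $M_\tau$ be the infimum, over random pairs $(x,y)$ with values in $E\times F$, of
$$\mathcal F_\tau(x,y):=\tau^{-1}\,\mathbb E\,\Xi(x,y)+H(x|\mu_1)+H(y|\mu_{-1}).$$
Since $x_0,y_0\in X_0$, there are sets $E_0\subset E$ and $F_0\subset F$ of positive measure, and $\delta_0<\delta$, such that $\Xi\le\delta_0$ on $E_0\times F_0$. Testing with the normalized restrictions of $\mu_1$ and $\mu_{-1}$ to these sets gives

$$0\le M_\tau\le\delta_0/\tau+H_0, \tag{4.5}$$

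where $H_0:=-\log\big(\mu_1(E_0)\mu_{-1}(F_0)\big)$ does not depend on $\tau$.

Choose a pair with $\mathcal F_\tau\le M_\tau+\tau$, and apply Lemma 4.1 to its two marginals. Only the term $\mathbb E\,d(x,y)$ in $\mathcal F_\tau$ depends on the coupling. The resulting quadruple therefore still satisfies $\mathcal F_\tau(x,y)\le M_\tau+\tau$.

Since $H(\cdot|\mu_i)=H(\cdot|m)-\mathbb E\log\rho_i$, inequalities (4.2) and (2.4) give

$$H(x'|\mu_1)+H(y'|\mu_{-1})\le H(x|\mu_1)+H(y|\mu_{-1})+\mathbb E\,\omega(d(x,y)-R). \tag{4.6}$$

Let $G=\{\Xi(x,y)<\delta\}$ and $\varepsilon=1-\mathbb P(G)$. For small $\tau$, (4.5) gives $\mathbb E\,\Xi<\delta$, so $\varepsilon<1$.

**Step 2: two competitors.** We claim that

$$\begin{aligned}
M_\tau&\le\tau^{-1}\mathbb E_G\Xi+H_G(y'|\mu_{-1})+H_G(y|\mu_{-1})-q,\\
M_\tau&\le\tau^{-1}\mathbb E_G\Xi+H_G(x|\mu_1)+H_G(x'|\mu_1)+p.
\end{aligned} \tag{4.7}$$

By symmetry, it suffices to prove the first line. We work conditionally on $G$. Then (4.4) holds, $d(y,y')<\delta$, and $g(y')\ge f(x)$ by (3.3).

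Draw $z$ from the conditional law of $\gamma_{-1}$ given that its first coordinate is $y'$. The law of $y'$ is absolutely continuous with respect to $\mu_{-1}$, so that of $(y',z)$ is absolutely continuous with respect to $\gamma_{-1}$. Hence, almost surely, $h(z)=B(y',z)$ and
$$\varphi_{-1}(y')+c_{-1}(y',z)=l_{-1}(h(z))\le\varphi_{-1}(y)+c_{-1}(y,z).$$
If $d(y',z)\notin(r_{-1}-\delta,r_{-1}]$, then (3.4) would give $\varphi_{-1}(y')\le\varphi_{-1}(y)+\omega_c(\delta)$. This would imply $f(x)\le g(y')\le g(y)+\eta$, contradicting (4.4). Thus $d(y',z)\in(r_{-1}-\delta,r_{-1}]$, and (3.2) yields

$$h(z)\ge f(x)-\lambda\big(r_{-1}-d(y',z)\big)>f(x)-\lambda\delta>\beta(q). \tag{4.8}$$

Next, draw $x''$ from the conditional law of $\gamma_1$ given that its second coordinate is $z$. We have

$$H_G(x''|\mu_1)\le H_G(z|\nu_1)\le H_G(z|\nu_{-1})-q\le H_G(y'|\mu_{-1})-q. \tag{4.9}$$

The outer inequalities are data processing. The middle one follows from (4.8) and item 3 of Proposition 3.2. In particular, the law of $z$ is absolutely continuous with respect to $\nu_1$, so $h(z)=A(x'',z)$ a.s.

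Since $d(y,z)<r_{-1}+\delta$, there is a point $z^*$ with $d(z,z^*)\le\delta$ and $d(y,z^*)\le r_{-1}$. If $d(x'',z)\notin(r_1-\delta,r_1]$, then (3.1), (3.2), (3.4) and (4.8) would give
$$g(y)\ge h(z^*)\ge A(x'',z^*)\ge A(x'',z)-\eta>f(x)-\lambda\delta-\eta,$$
again contradicting (4.4). Thus $d(x'',z)\in(r_1-\delta,r_1]$, and by (3.2),
$$f(x'')\ge h(z)-\lambda\big(r_1-d(x'',z)\big).$$

Set $S=R-d(y',z)-d(x'',z)\in[0,2\delta)$. With (4.8) and the triangle inequality, we obtain
$$f(x'')\ge f(x)-\lambda S>\beta(q),\qquad d(x'',y)\le R-S+d(y',y)=d(x,y)-S.$$
Hence $x''\in E$. Any loss in the value of $f$ is offset by the gain in distance, so $\Xi(x'',y)\le\Xi(x,y)$. Testing $M_\tau$ with $(x'',y)$ and using (4.9) proves the claim.

**Step 3: passage to the limit.** Add the two lines of (4.7) and multiply by $1-\varepsilon$. Then add $2\varepsilon$ times the upper bound in (4.5). Using (4.1), (4.6) and $(1-\varepsilon)\mathbb E_G\Xi\le\mathbb E\,\Xi-\varepsilon\delta$, we find
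$$2M_\tau\le2\mathcal F_\tau(x,y)+\mathbb E\,\omega(d(x,y)-R)+4\Upsilon(\varepsilon)+2\varepsilon H_0-(1-\varepsilon)(q-p)-\frac{2\varepsilon(\delta-\delta_0)}{\tau}.$$
Since $\mathcal F_\tau(x,y)\le M_\tau+\tau$ and $d(x,y)-R<\delta$ on $G$, it follows that
$$(1-\varepsilon)(q-p)+\frac{2\varepsilon(\delta-\delta_0)}{\tau}\le\omega(\delta)+2\tau+4\Upsilon(\varepsilon)+\varepsilon\big(2H_0+\omega(\operatorname{diam}X)\big).$$
The right-hand side stays bounded as $\tau\to0$, so $\varepsilon\to0$. In the limit, $q-p\le\omega(\delta)$. ∎

### 4.3 Continuous Optimal Classifiers

**Theorem 4.3.** *Under Assumptions 2.1, 2.2 and 2.3, problem (2.1) has a solution $h^*\in C(X)$. It can be chosen so that $|h^*(z)-h^*(z')|\le\Omega(d(z,z'))$ for all $z,z'$, where*

$$\Omega(\delta):=\omega_\beta(\omega(\delta))+C_0\big(2\omega_c(\delta)+8\Lambda\delta\big). \tag{4.10}$$

*The constant $C_0$ depends only on the losses and on $p_\pm$.*

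*Proof.* We first show that, for $x,y\in X_0$ with $d(x,y)\le R+\delta$,

$$f(x)-g(y)\le\omega_\beta(\omega(\delta))+2e(\delta). \tag{4.11}$$

Otherwise, we could choose $s,t$ with
$$g(y)+e(\delta)<s<t<f(x)-e(\delta),\qquad t-s>\omega_\beta(\omega(\delta)).$$
Since $f\le\max I$ and $g\ge\min I$, both numbers lie in $I$. Thus $s=\beta(p)$ and $t=\beta(q)$ with $p_-\le p<q\le p_+$. Proposition 4.2 gives $q-p\le\omega(\delta)$, a contradiction.

Next, we claim that

$$A(x,z')-B(y,z)\le\Omega(d(z,z'))\qquad\text{for all }x,y\in X_0\text{ and }z,z'\in X. \tag{4.12}$$

Put $\delta=d(z,z')$ and distinguish three cases.

- If $d(x,z')\notin(r_1-\delta,r_1]$, then $A(x,z')\le A(x,z)+C_0\omega_c(\delta)$ by (3.4), and (3.1) concludes.
- If $d(y,z)\notin(r_{-1}-\delta,r_{-1}]$, then $B(y,z')\le B(y,z)+C_0\omega_c(\delta)$, and (3.1) concludes again.
- Otherwise, $d(x,y)\le R+\delta$. By (3.2), the left-hand side of (4.12) is at most $f(x)-g(y)+2C_0\Lambda\delta$, and (4.11) applies.

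As in [3], we finish by inserting a classifier between a lower and an upper obstacle. Define
$$\tilde h(z):=\sup_{x\in X_0,\ z'\in X}\{A(x,z')-\Omega(d(z,z'))\}.$$
Since $\Omega$ is subadditive, $\tilde h$ has modulus $\Omega$. By (4.12),
$$A(x,z)\le\tilde h(z)\le B(y,z)\qquad\text{for all }x,y\in X_0\text{ and }z\in X.$$
Let $h^*$ be the projection of $\tilde h$ onto $I$. It has the same modulus. It satisfies the same inequalities, because $A\le\max I$ and $B\ge\min I$.

By strict monotonicity of $k_i$, these inequalities say that $l_i(h^*(z))\le\varphi_i(x)+c_i(x,z)$ for all $x\in X_0$ and $z\in X$. Hence $\varphi_i^{h^*}\le\varphi_i$ $\mu_i$-a.e., and $T(h^*)\le v$ by Proposition 3.2. ∎

In particular, there is a Lipschitz solution whenever $a_i$, the finite $b_i$, $\log\rho_i$ and $\beta|_{[p_-,p_+]}$ are Lipschitz. This is the counterpart of [3, Proposition 4.4] for costs with a jump.

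**Corollary 4.4.** *Under Assumption 2.2, suppose that $\log\rho_i$ is $L_i$-Lipschitz. Take the logistic loss, $a_i=0$ and constant $b_i\in[0,+\infty]$. Then (2.1) has a solution satisfying (1.1).*

*Proof.* Apply Theorem 4.3 with $\omega_c=0$, $\Lambda=0$, $\omega_\beta(\delta)=\delta$ and $\omega(\delta)=(L_1+L_{-1}-KR)_+\,\delta$. ∎

**Remark 4.5.** Neither the dimension nor the height of the jump appears in (4.10). Positive curvature improves the bound: in Corollary 4.4, a constant classifier is optimal as soon as $KR\ge L_1+L_{-1}$.

## 5 Sharpness, Counterexamples

Throughout this section, the costs are ball constraints.

### 5.1 A Characterization of Ricci Lower Bounds

**Theorem 5.1.** *Let $X$ be a closed connected Riemannian manifold of dimension $n\ge2$, let $m$ be its normalized volume, and let $K\in\mathbb R$. For the logistic loss, the following are equivalent:*

1. *$\mathrm{Ric}\ge K$.*
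2. *For all radii $r_i\ge0$ and all probability densities $\rho_i$ with $L_i$-Lipschitz logarithms, problem (2.1) has a solution satisfying (1.1).*

*Proof.* Corollary 4.4 shows that 1 implies 2. Conversely, fix $o\in X$ and a unit vector $\xi_0\in T_oX$.

Let $u$ be the signed distance to a small piece of the hypersurface $\exp_o(\xi_0^\perp)$. On a small convex ball $U$ centered at $o$, the function $u$ is smooth and
$$|\nabla u|=1,\qquad\nabla u(o)=\xi_0,\qquad\nabla^2u(o)=0.$$
Extend $u|_U$ to a 1-Lipschitz function on $X$, and add a constant so that $\int e^u\mathrm dm=1$.

Take $\rho_1=e^u$, $\rho_{-1}=1$, $r_1=r$ and $r_{-1}=0$. For small $r>0$, there is a solution $h_r$ with $\operatorname{Lip}(h_r)\le1-Kr$. Here $\nu_{-1}=m$. By (2.2), we have $\nu_1=e^{h_r}m$, and $z$ minimizes $h_r$ on $\overline B(x,r)$ for $\gamma_1$-a.e. $(x,z)$.

As $r\to0$, the measures $\nu_1$ converge weakly to $\mu_1$. The functions $h_r$ are equi-Lipschitz with $\int e^{h_r}\mathrm dm=1$, so $w_r:=h_r-u\to0$ uniformly. Consequently, $\nabla w_r\to0$ weakly in $L^2$. On $U$,
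$$|\nabla w_r|^2\le(1-Kr)^2-1-2\langle\nabla w_r,\nabla u\rangle.$$
Thus $\nabla w_r\to0$ in $L^2(U)$, and also in $L^{n+1}(U)$ by boundedness.

Set $\epsilon_r(x)=r^{-1}\operatorname{osc}_{\overline B(x,r)}w_r$. Morrey's inequality gives
$$\epsilon_r(x)^{n+1}\le Cr^{-n}\int_{B(x,r)}|\nabla w_r|^{n+1}\,\mathrm dm,$$
so $\epsilon_r\to0$ in $L^1_{\rm loc}(U)$.

For $x$ in a compact subset of $U$, write the attacked point as $z=\exp_x(r\xi)$ with $|\xi|\le1$. Comparing $z$ with $\exp_x(-r\nabla u(x))$ gives $\langle\xi,\nabla u(x)\rangle\le-1+\epsilon_r(x)+O(r)$. Hence
$$|\xi+\nabla u(x)|^2\le2\epsilon_r(x)+O(r).$$
For every $\chi\in C_c^\infty(U)$, it follows that
$$\int\chi\,\frac{e^{w_r}-1}{r}\,e^u\,\mathrm dm=\int\frac{\chi(z)-\chi(x)}{r}\,\mathrm d\gamma_1\longrightarrow-\int\langle\nabla\chi,\nabla u\rangle e^u\,\mathrm dm=\int\chi\,(1+\Delta u)\,e^u\,\mathrm dm.$$
Thus $(e^{w_r}-1)/r\to1+\Delta u$ in the sense of distributions on $U$. On the other hand,
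$$\Big\langle\nabla\frac{e^{w_r}-1}{r},\nabla u\Big\rangle=e^{w_r}\,\frac{\langle\nabla h_r,\nabla u\rangle-1}{r}\le-Ke^{w_r}.$$
In the limit, $\langle\nabla\Delta u,\nabla u\rangle\le-K$ on $U$. Since $|\nabla u|=1$, Bochner's formula reads
$$0=|\nabla^2u|^2+\langle\nabla\Delta u,\nabla u\rangle+\mathrm{Ric}(\nabla u,\nabla u).$$
Evaluating at $o$ gives $\mathrm{Ric}(\xi_0,\xi_0)\ge K$. ∎

### 5.2 One-Dimensional Examples

We now drop Assumptions 2.2 and 2.3. Let $X=[-D,D]$ and $r_1=r_{-1}=r\in(0,D)$. Let $\mu_i=\varrho(ix)\,\mathrm dx$, where $\varrho$ is a probability density with bounded logarithm. Set
$$Q(z):=\log\frac{\varrho(r+z)}{\varrho(r-z)},\qquad|z|<D-r.$$

**Lemma 5.2.** *Suppose that $Q$ and $x\mapsto\varrho(x)/\varrho(-x)$ are nondecreasing, and that $Q$ is continuous on $(0,D-r)$. Suppose also that, for some $z_0\in(0,D-r)$,*

$$\mu_1([z_0+r,D])>e^{Q(z_0)}\mu_{-1}([z_0-r,D]). \tag{5.1}$$

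*If $h$ solves (2.1), then $h(z)$ minimizes $e^{Q(z)}l_1+l_{-1}$ for a.e. $z\in(-z_0,z_0)$.*

*Proof.* Inequality (5.1) is reversed near $D-r$, so it becomes an equality at some $w\in(z_0,D-r)$. Let $q=Q$ on $[-w,w]$, extended to $\mathbb R$ by the constants $Q(\pm w)$. We construct an attack, and denote by $\nu_i$ the attacked distributions.

Send a point $x$ of class $i$ to $x-ir$ whenever $|x-ir|<w$. This gives $\nu_1=e^Q\nu_{-1}$ on $(-w,w)$.

Next, let $(x,y)$ be the monotone coupling of $\mu_1|_{[w+r,D]}$ and $e^{Q(w)}\mu_{-1}|_{[w-r,D]}$, which have equal masses. The ratio of their densities is nondecreasing, so $x\ge y$. After translating them by $-r$ and $r$ respectively, the first density dominates the second on $[w,D-r)$ and vanishes beyond. Hence $x-r\le y+r$.

We can therefore send both points to their midpoint, which lies in $[w,D]$. The remaining masses are treated by symmetry. In the end, $\nu_1=e^q\nu_{-1}$, and a point $x$ of class $i$ is sent to some $z$ with $q(z)=q(x-ir)$.

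Let $h_0(z)$ be the smallest minimizer of $e^{q(z)}l_1+l_{-1}$. This function is bounded and nondecreasing. For every $h\in C(X)$,
$$T(h)\ge\sum_i\int l_i\circ h\,\mathrm d\nu_i\ge\sum_i\int l_i\circ h_0\,\mathrm d\nu_i=\sum_i\int l_i(h_0(x-ir))\,\mathrm d\mu_i=:v_0.$$
Mollifications $h_n$ of $h_0$ are nondecreasing, so $T(h_n)\le\sum_i\int l_i(h_n(x-ir))\,\mathrm d\mu_i\to v_0$. Thus $v=v_0$, and both inequalities above are equalities for a solution $h$. Since $\nu_{-1}$ has a positive density on $(-w,w)$, the conclusion follows. ∎

**Proposition 5.3.**

1. *For all $K\in\mathbb R$, $r>0$ and $L>\max(0,Kr)$, there is an instance of Corollary 4.4 with $r_i=r$ and $L_i=L$ in which no solution has a Lipschitz constant smaller than the bound (1.1).*
2. *For the logistic loss, (2.1) may have no solution on an interval, with piecewise smooth densities bounded above and away from zero.*
3. *For the logistic loss, (2.1) may have no solution on a finite metric tree, with positive Lipschitz densities with respect to length.*
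4. *Suppose that the losses have no common minimizer and violate Assumption 2.3, as the hinge loss does. For every $r>0$, there are smooth positive densities on an interval for which (2.1) has no solution.*

*Proof.* 1. Take $m\propto e^{-Kx^2/2}\mathrm dx$ and $\rho_i\propto e^{iLx}$. Then $\varrho\propto e^{Lx-Kx^2/2}$ and $Q(z)=2(L-Kr)z$. For large $D$, we have $\mu_1([r,D])>1/2$. Indeed, if $K>0$, the limiting Gaussian has mean $L/K>r$, and if $K\le0$, this mass tends to one. Hence (5.1) holds for small $z_0$, and every solution has slope $2L-2Kr$ near $0$.

2. Take $r=1$, $D=3$ and $\varrho\propto e^x(1+\mathbf 1_{\{|x|>1\}})$. Then $Q(z)=2z+\operatorname{sign}(z)\log2$. Condition (5.1) holds at $z_0=1/2$, because $2(e^3-e^{3/2})>2e\cdot2e^{1/2}$. A continuous solution would equal $Q$ a.e. near $0$, which is impossible.

3. Glue two copies of $[-3,3]$ along $[-1,1]$, and let $P$ be the projection of this tree onto $[-3,3]$. Take $r=1$ and densities proportional to $e^{iP}$. Each class distribution is then the average of two copies of the one in item 2.

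The risk of $h\circ P$ on the tree is at most the risk of $h$ on the interval. The risk of any classifier on the tree is at least the average risk of its two restrictions. The two problems therefore have the same value, and a solution on the tree would restrict to a solution in item 2.

4. Suppose that the minimizers of $e^pl_1+l_{-1}$ form an interval $[s,t]$ with $s<t$. Both losses are affine there. Their slopes are nonzero, since they have no common minimizer. Hence the minimizers of $e^{p'}l_1+l_{-1}$ are at most $s$ if $p'<p$, and at least $t$ if $p'>p$.

Take $\varrho\propto e^x$, so that $Q(z)=2z$, and fix $z_0>|p|/2$. Condition (5.1) holds for large $D$. By Lemma 5.2, a solution would jump at $p/2$. ∎

**Remark 5.4.** Positivity of the densities cannot be omitted either. Let $\mu_1$ have a smooth density with support $[r,D]$, let $\mu_{-1}$ be its reflection, and take $l_i(t)=(1-it)_+^2$. The classifiers $h_n(z)=nz$ show that $v=0$. But $T(h)=0$ forces $h\ge1$ on $(0,D]$ and $h\le-1$ on $[-D,0)$.

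## 6 Conclusions

A jump of the adversary's cost at a fixed radius does not prevent the existence of a continuous optimal classifier, even when the jump is infinite and is combined with a continuous cost. The regularity that the cost no longer provides comes from the densities and from a lower Ricci bound, and the dependence on that bound is exact. For continuous costs, the theorem of [3] needs fewer assumptions on the space, the data and the losses than Theorem 4.3. Section 5 shows that this generality cannot be kept once jumps are allowed.

Our argument does not cover costs that jump at several radii, or whose continuous part varies along the sphere where the jump occurs. In these cases, the competitor of Proposition 4.2 can change level without a compensating gain in distance. We do not know whether continuous solutions exist in that generality.
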